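# Local AdaGrad-Type Averaging Runs Hedge on Heterogeneous Convex-Concave Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** LocalAdaSEG is a distributed extragradient method whose server averages the workers with weights inversely proportional to their local AdaGrad-type learning rates. We ask which workers these weights favor when the workers hold different games and communication is rare. We show that the weights run the Hedge algorithm. For all smooth constrained convex-concave games, in the limit of long rounds and small noise, a worker's reward is the squared radius of the limiting orbit of its descent-ascent flow. With exact gradients we also determine where the server goes. (i) On bilinear games with inactive constraints, it converges to a Chebyshev center of the local equilibrium sets, with excess squared radius $O(\log M/R)$ on average over $R$ rounds with $M$ workers. (ii) The base learning rate has a sharp threshold, and *below* it the server can oscillate forever. (iii) On isotropic strongly convex-concave games, the server minimizes a sum of fourth powers of distances.

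## 1 Introduction

Minimax problems with data spread over many machines occur in robust learning and in federated training of generative adversarial networks. We consider

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \frac1M\sum_{m=1}^M F_m(x,y),$$

where $\mathcal X,\mathcal Y$ are compact convex sets and worker $m$ holds the convex-concave function $F_m$.

Liao, Shen, Duan, Kolar and Tao [1] introduced LocalAdaSEG. Each worker runs extragradient steps with its own adaptive learning rate $\eta^m$, and the server averages with weights $w^m\propto1/\eta^m$. Their theory covers identical workers, for which they expect $w^m\approx1/M$. Their bounds depend on the round length only through the total number of steps, which invites long rounds. Their experiments use rounds of hundreds of steps on heterogeneous data.

There are **three main obstacles** to understanding the weights in that setting.

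First, the weights have memory. A learning rate records a worker's entire past, so the server does not iterate a fixed map on $\mathcal X\times\mathcal Y$.

Second, two time scales interact. A local run follows the descent-ascent flow for about $1/\eta$ steps. The flow may cycle, and extragradient removes the cycle only after about $1/\eta^2$ steps. Approximation by the flow alone misses the second phase.

Third, there is feedback. The weights determine where the next round starts, and that point determines the next weights. This leads to the question:

> *When the workers disagree, whom do the inverse learning-rate weights favor, and which point does the server select?*

We answer it for long rounds. There are three contributions.

**A general law for the weights.** For every smooth convex-concave problem, a long round with small noise is asymptotically one step of Hedge [3] over the workers (Theorem 1). Constraints may be active and saddle points need not be unique.

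**Identification of the limit.** On bilinear games, the server minimizes its distance to the *farthest* local equilibrium set (Theorem 2). We prove a finite-round bound and convergence of the last iterate. On isotropic strongly convex-concave games, it minimizes a sum of fourth powers (Theorem 4).

**A sharp stability threshold.** The learning rate of the hidden Hedge algorithm is proportional to $1/\alpha^2$, where $\alpha$ is the base learning rate. Decreasing $\alpha$ therefore destabilizes the server, and we find the worst-case threshold (Theorem 3). The choice $\alpha=1/\sqrt M$, made in [1] for smooth homogeneous problems, crosses it for large $M$.

## 2 Related Work

Local methods are known to converge to points that do not solve the averaged problem [4, 5]. The closest work is by Wang et al. [6], who characterize this bias for local adaptive methods. They reset the optimizer state in every round, which restores a fixed-point iteration, and their explicit formula assumes fixed preconditioners. Huang et al. [7] keep the state and show by counterexample that unequal adaptive rates can prevent convergence in decentralized minimax optimization.

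To our knowledge, the limit under heterogeneity has not been identified for a method in which persistent adaptive states set the averaging weights. Table 1 summarizes the comparison. Appendix A credits the tools we borrow.

| Work | Local adaptive rates? | State kept? | Result under heterogeneity |
|---|---|---|---|
| [4, 5] | ✗ | ✗ | Fixed point, prescribed weights |
| [6] | ✓ | ✗ | Fixed point, prescribed weights |
| [7] | ✓ | ✓ | Counterexample and a corrected method |
| [1] | ✓ | ✓ | Experiments only |
| This paper | ✓ | ✓ | Law of the weights, limit, threshold |

*Table 1. Results on the bias of local and locally adaptive methods.*

## 3 Methodology

### 3.1 Notations and Assumptions

Let $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d$, with Euclidean projection $\Pi$ and normal cone $N_{\mathcal Z}$. Write $G_m=(\nabla_xF_m,-\nabla_yF_m)$. This operator is monotone. Worker $m$ calls an oracle $\tilde G_m$, using a fresh sample each time. The following assumptions hold throughout.

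**Assumption 1 (Bounded Domain).** $0\in\mathcal Z$, and $\|z\|^2\le2D^2$ on $\mathcal Z$.

**Assumption 2 (Oracle).** $\tilde G_m$ is unbiased, has variance at most $\sigma^2$, and has norm at most $\bar G$.

**Assumption 3 (Smoothness).** Each $G_m$ is $L$-Lipschitz, and the initial learning rate satisfies $\eta_0L\le1/2$.

Let $S_m(t)z$ be the solution of the projected descent-ascent flow $\dot q\in-G_m(q)-N_{\mathcal Z}(q)$ started at $z$. Define the *center* and *radius* of its limiting orbit by

$$c_m(z)=\lim_{t\to\infty}\frac1t\int_0^tS_m(\tau)z\,d\tau,\qquad \rho_m(z)=\lim_{t\to\infty}\|S_m(t)z-c_m(z)\|.$$

Both limits exist and are continuous in $z$, and $c_m(z)$ is a saddle point of $F_m$ (Lemma 8).

### 3.2 LocalAdaSEG Algorithm

Set

$$\lambda=\frac1{5\alpha^2D^2}.$$

We restate Algorithm 1 of [1] by rounds, allowing the round lengths $K_r$ to vary.

> **Algorithm 1.** Start with $z_0=0$, $w_0^m=1/M$ and $\eta_0^m=\eta_0$. In round $r=1,2,\dots$:
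>
> 1. Worker $m$ starts from $(u,\eta)=(z_{r-1},\eta_{r-1}^m)$ and repeats the following update $K_r$ times:
> $$v=\Pi[u-\eta\tilde G_m(u)],\qquad u_+=\Pi[u-\eta\tilde G_m(v)],$$
> $$s=\|v-u\|^2+\|v-u_+\|^2,\qquad \eta_+^{-2}=\eta^{-2}(1+\lambda s).$$
> 2. It sends its final state $(u_r^m,\eta_r^m)$ to the server.
> 3. The server forms the probability vector $w_r^m\propto1/\eta_r^m$ and broadcasts $z_r=\sum_mw_r^mu_r^m$.

The update of $\eta$ is the rule $\eta_t=\alpha D\big(G_0^2+\sum_{\tau<t}s_\tau/(5\eta_\tau^2)\big)^{-1/2}$ of [1, 2], written recursively. The initial rate is $\eta_0=\alpha D/G_0$, where $G_0$ is a guess of the gradient size.

**Intuition for the weights.** The quantity $\log(1/\eta)$ accumulates squared movement. A worker that heads straight for its solution in small steps accumulates almost nothing. A worker that spirals inward moves at nearly right angles to the radius. By Pythagoras, it accumulates the whole squared radius, however small its steps are.

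**The Hedge map.** Define $\mathcal H(z,w)=(\hat z,\hat w)$ by

$$\hat w^m\propto w^m\exp\Big(\frac\lambda2\rho_m(z)^2\Big),\qquad \hat z=\sum_m\hat w^mc_m(z).$$

### 3.3 Convergence Results

**Theorem 1 (General Case).** *Fix the games, $\bar G$ and $\alpha>0$.*

*(a) Let $K_r=K$, and suppose $\eta_0\to0$, $\eta_0^2K\to\infty$ and $\sigma^2\eta_0^2K\to0$. Then for every fixed $r$, $(z_r,w_r)\to\mathcal H^r(z_0,w_0)$ in probability.*

*(b) Let $\sigma=0$, keep $\eta_0$ fixed, and let $K_r\ge e^{7r/\alpha^2}$. Then*
$$(z_r,w_r)-\mathcal H(z_{r-1},w_{r-1})\to0\qquad(r\to\infty).$$
*If moreover $z_r\to z$, then $z$ is a convex combination of the points $c_m(z)$ of those workers for which $\rho_m(z)$ is largest.*

We next specialize to $F_m(x,y)=(x-x_m)^\top A_m(y-y_m)$, with $A_m$ possibly rectangular or singular.

**Assumption 4 (Bilinear Games).** $\sigma=0$ and $G_m(z)=B_m(z-p_m)$, where $p_m\in\mathcal Z$ and $B_m$ is skew-symmetric with nonzero singular values in $[\mu,L]$, $\mu>0$. No projection is active during the run.

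Remark 1 gives sufficient conditions for the last requirement. Let $P_m$ be the projection onto the equilibrium set $p_m+\ker B_m$, and let $d_m(z)=\|z-P_mz\|$. Define

$$\rho_*=\min_{z\in\mathbb R^d}\max_md_m(z).$$

The minimizers are the *Chebyshev centers*. If every $B_m$ is invertible, there is just one: the center of the smallest ball containing $p_1,\dots,p_M$.

**Theorem 2 (Bilinear Case).** *Suppose Assumption 4 holds, $\alpha\ge1$, and $\mathcal Z$ contains a Chebyshev center. There are absolute constants $C_0,C$ such that, if*

$$K_r\ge\frac{C_0M^2}{(\eta_0\mu)^2}\,e^{\lambda\rho_*^2r}\log(r+1)\tag{1}$$

*for $1\le r\le R$, then*

$$\max_m\frac1R\sum_{r=0}^{R-1}d_m(z_r)^2\le\rho_*^2+\frac{C\alpha^2D^2\log(2M)}R.\tag{2}$$

*If (1) holds for all $r$, then $z_r$ converges to a Chebyshev center, and $w_r$ converges.*

**Theorem 3 (Sharp Threshold).** *Let $\alpha>0$ be arbitrary and $K_r\ge Ke^{7r/\alpha^2}$, with $K\ge1$.*

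*(a) Suppose Assumption 4 holds and every $B_m$ is invertible. If $\lambda\rho_*^2<2$, then $z_r$ converges to the Chebyshev center.*

*(b) Let $M\ge3$, $0<\rho\le D/4$ and $\lambda\rho^2>2$. There are bilinear games with invertible $B_m$ and $\rho_*=\rho$ such that, for every sufficiently small $\eta_0$ and then every sufficiently large $K$, Assumption 4 holds and $z_r$ does not converge.*

If no local flow cycles, then $\mathcal H$ leaves the weights unchanged. They still move on a slower scale, which we resolve for isotropic games.

**Theorem 4 (Strongly Convex-Concave Case).** *Let $\sigma=0$ and $F_m(x,y)=\frac{\mu_m}2(\|x-x_m\|^2-\|y-y_m\|^2)$. Suppose $\mu_m>0$ and the points $p_m=(x_m,y_m)\in\mathcal Z$ are not all equal. If $K_r/r\to\infty$, then for every $\alpha>0$,*

$$z_r\to\operatorname*{argmin}_z\sum_m\mu_m\|z-p_m\|^4.$$

**Remark 1 (Inactive projections).** In Theorem 2, suppose the $B_m$ are invertible and $\mathcal Z$ contains the ball of radius $4b$ about $0$, where $b=\max_m\|p_m\|$. Then no projection is active. Indeed, the proof shows that each round contracts local distances by a factor of at least $16$. By induction, $\|z_r\|\le1.2b$, and all local points lie within $\sqrt{5/4}\cdot2.2b<3b$ of $p_m$.

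The same ball suffices for singular $B_m$ if all $p_m$ equal one point $p$. All iterates then stay within $\sqrt{5/4}\,\|p\|$ of $p$.

**Remark 2 (On the choice of $K$).** For $\alpha\ge1$ we have $\lambda\rho_*^2\le2/5<\log2$. Hence the doubling schedule $K_r=2^rK$ satisfies (1) when $K\ge C_0M^2/(\eta_0\mu)^2$. If the workers share an equilibrium, then $\rho_*=0$ and logarithmic growth suffices.

**Remark 3 (Baseline: equal weights).** Let $F_1=(x_1-b)y_1$ and $F_m=x_2y_2$ for $m\ge2$, where subscripts denote coordinates and $b$ is a small constant multiple of $D$. These games share an equilibrium.

Only worker 1 changes $(x_1,y_1)$, and it moves by at most $2d_1$ in a round. With equal weights, therefore, $d_1(z_r)\ge b(1-2/M)^r$ for all round lengths. Halving the error takes $\Omega(M)$ rounds. By (2), the inverse learning-rate weights with $\alpha=1$ need only $O(\log M)$ sufficiently long rounds.

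**Remark 4 (On the choice of $\alpha$).** The threshold in Theorem 3 is $\alpha=\rho_*/(\sqrt{10}D)$. The choice $\alpha=1$ is always above it. With $\alpha=1/\sqrt M$ and $\rho=D/4$, part (b) applies whenever $M>160$.

**Proof Sketch of Theorem 1.** The flow approaches a convex invariant set on which it is a rigid rotation [16]. Reaching a small neighborhood of this set costs $O(\eta)$ in squared movement. On the set, proximal point steps are linear, and their squared lengths sum to the squared orbit radius. Firm nonexpansiveness compares whole sequences of increments in $\ell^2$. It transfers this identity to extragradient over a horizon of order $1/\eta^2$, and the remaining steps contribute little.

## 4 Examples

### 4.1 One dissenting worker

Give $M-1$ workers the equilibrium $0$ and one worker the equilibrium $p$, with games that are translates of each other. The averaged problem has solution $p/M$, and local extragradient with equal weights and a common small constant rate finds it. Under the hypotheses of Theorems 4 and 2, LocalAdaSEG selects different points.

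| Games | Limit of the server iterate |
|---|---|
| Isotropic strongly convex-concave | $p/\big(1+(M-1)^{1/3}\big)$ |
| Nonsingular bilinear | $p/2$ |

In the bilinear case one worker ends with half of the total weight, for every $M\ge2$.

### 4.2 Active constraints

Let $F_m=(x-x_m)(y-y_m)$ on a rectangle, with $p_m=(x_m,y_m)$ at distance $h_m>0$ from the boundary. The flow rotates the closed disk of radius $h_m$ about $p_m$, so a trajectory from outside never enters the open disk. By Lemma 8, its limiting orbit is a circle contained in the rectangle. Hence

$$c_m(z)=p_m,\qquad\rho_m(z)=\min\{\|z-p_m\|,h_m\}.$$

The constraint caps the worker's reward.

### 4.3 One cycling worker

Let worker 1 be as in Section 4.2, and let all other $G_m$ be strictly monotone. Their flows converge, so $\rho_m\equiv0$ for $m\ge2$. Along the orbit of $\mathcal H$, we get $z_r=w_r^1p_1+(1-w_r^1)\bar p$ for $r\ge1$, where $\bar p$ is the mean of the other saddle points.

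The weight $w_r^1$ is nondecreasing, so $z_r$ converges. A limit other than $p_1$ would keep $\rho_1$ bounded below and force $w_r^1\to1$, a contradiction. Thus the limit is $p_1$, whatever the other workers hold.

**Additional Discussions.** The results concern the server iterate. The output proposed in [1], a uniform average of all local iterates, is a different object. With fixed $K$ and $\rho_*>0$, condition (1) covers only finitely many rounds, and we make no claim about later ones. We do not treat noise of fixed size or the boundary case $\lambda\rho_*^2=2$. The examples above are exact calculations; no numerical experiments were run.

## 5 Conclusion

Over long rounds, the inverse learning-rate weights of LocalAdaSEG run Hedge and reward the workers whose dynamics cycle most widely. On bilinear games the server therefore solves a worst-worker problem. This reduces the dependence on $M$ from linear to logarithmic when the workers share a solution, and it gives outliers large influence when they do not. Describing the weights under persistent noise, and over intermediate round lengths, remains open.

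## Appendix A Related Works

**Distributed methods.** Recent analyses of adaptive federated optimization [8] and of local extragradient for affine operators [9] use a learning rate shared by all workers, so the effect studied here does not arise. Worst-worker objectives [10] and powers of local losses [11] have been imposed deliberately, for fairness. Here similar objectives come from the learning-rate rule alone.

**Multiplicative weights.** Their use for enclosing balls is known [12], and we do not claim a faster enclosing-ball algorithm. The entropy argument in Theorem 3(a) follows the style of Arimoto [13]. Adding the payoff to a potential, as in Theorem 2, is a device from alternating descent-ascent [14]. Oscillation of Hedge at large rates, through scalar maps like that of Theorem 3(b), appears in [15].

**Monotone flows.** Lemma 8 is essentially due to Dafermos and Slemrod [16]. We include a finite-dimensional proof. The new step is Lemma 6, which shows that the adaptive learning rate measures the orbit radius.

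## Appendix B Proof of Theorems

We drop the index $m$ when treating one worker. Let $A=G+N_{\mathcal Z}$, which is maximal monotone [18], and let $J_\eta=(I+\eta A)^{-1}$. We use the following facts [17, Lemma 5, Proposition 9, Theorem 10, Corollary 17].

- The maps $S(t)$ form a continuous nonexpansive semigroup on $\mathcal Z$. Each trajectory has a right derivative at every time, which belongs to $-A$ at the current point.
- For $q\in\mathcal Z$, $\|J_\eta q-q\|\le\eta\bar G$.
- If $q_0\in\mathcal Z$ and $q_{t+1}=J_{\eta_t}q_t$, then
$$\|q_j-S(\tau)q_0\|^2\le\bar G^2\Big[\Big(\sum_{t<j}\eta_t-\tau\Big)^2+\sum_{t<j}\eta_t^2\Big].\tag{3}$$

The diameter of $\mathcal Z$ is at most $\sqrt8D$. In a local step, write $\xi'=\tilde G(u)-G(u)$ and $\xi=\tilde G(v)-G(v)$. Nonexpansiveness of $\Pi$ gives

$$s\le5\eta^2\bar G^2,\qquad\|u_+-v\|\le\eta\big(\eta L\bar G+\|\xi\|+\|\xi'\|\big).\tag{4}$$

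**Lemma 5 (One step).** *For every saddle point $c$, conditionally on $(u,\eta)$,*
$$\mathbb E\big[\|u_+-c\|^2+s/4\big]\le\|u-c\|^2+8\eta^2\sigma^2.$$

*Proof.* The standard extragradient inequality [1, Lemma 4] states that
$$2\eta\langle\tilde G(v),v-c\rangle\le\|u-c\|^2-\|u_+-c\|^2-s+2\eta\|\tilde G(v)-\tilde G(u)\|\,\|v-u_+\|.$$
The left side has nonnegative expectation, by monotonicity. The last term is at most $\eta Ls+s/4+4\eta^2\|\xi-\xi'\|^2$. Now use $\eta L\le1/2$ and $\mathbb E\|\xi-\xi'\|^2\le2\sigma^2$. ∎

**Lemma 6 (One long round).** *Consider a sequence of runs of one worker, each with $K$ steps and a deterministic initial state $(u_0,\eta)$. Suppose $u_0\to z$, $\eta\to0$, $\eta^2K\to\infty$ and $\sigma^2\eta^2K\to0$. Then, in probability,*
$$u_K\to c(z),\qquad\log(\eta/\eta_K)\to\tfrac\lambda2\rho(z)^2.$$

*Proof.* Here subscripts count local steps, and $\Delta q_t=q_{t+1}-q_t$. Write $c=c(z)$ and $\rho=\rho(z)$. The hypotheses imply $\sigma\to0$. Fix $\delta\in(0,1)$.

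**Step 1. The learning rates are comparable.** Lemma 5 gives $\mathbb E\sum_{t<K}s_t\le33D^2$ eventually. By Markov's inequality, on an event $\mathcal E$ of probability at least $1-\delta$, all $\eta_t$ lie in $[\kappa\eta,\eta]$, where $\kappa=\exp(-17\lambda D^2/\delta)$.

**Step 2. A proximal sequence measures the radius.** Take $B$, $\mathcal C$ and $\zeta$ from Lemma 8. Let $\beta$ be the least nonzero singular value of $B$, or $1$ if $B=0$. Choose constants $\tau,H>0$ with
$$\|S(\tau)z-\zeta\|\le\delta,\qquad\rho e^{-\kappa^2\beta^2H/4}<\delta.$$
Put $N=\lceil H/\eta^2\rceil$, so that $N\le K$ eventually. Define $q_0=z$ and $q_{t+1}=J_{\eta_t}q_t$, using the rates of the actual run.

Work on $\mathcal E$. Let $j$ be the first index with $\sum_{t<j}\eta_t\ge\tau$. Then $j\le N/2$ eventually, and $\sum_{t<j}\eta_t^2\le\eta(\tau+\eta)$. By (3) and the bound on proximal steps,
$$\|q_j-\zeta\|\le\delta+o(1),\qquad\sum_{t<j}\|\Delta q_t\|^2=o(1).$$

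Set $\zeta_j=\zeta$ and $\zeta_{t+1}=J_{\eta_t}\zeta_t$ for $t\ge j$. By Lemma 8, $\zeta_t-c$ stays in the range of $B$, and $\Delta\zeta_t=-\eta_tB(\zeta_{t+1}-c)$ is orthogonal to $\zeta_{t+1}-c$. Hence
$$\|\zeta_t-c\|^2=\|\zeta_{t+1}-c\|^2+\|\Delta\zeta_t\|^2\ge(1+\kappa^2\eta^2\beta^2)\|\zeta_{t+1}-c\|^2.$$
It follows that $\|\zeta_N-c\|\le\delta$ eventually, and that $\sum_{j\le t<N}\|\Delta\zeta_t\|^2=\rho^2-\|\zeta_N-c\|^2$. Lemma 9, with zero perturbation, gives
$$\|q_N-\zeta_N\|^2+\sum_{j\le t<N}\|\Delta q_t-\Delta\zeta_t\|^2\le(\delta+o(1))^2.$$
By the triangle inequality in $\ell^2$, eventually on $\mathcal E$,
$$\|q_N-c\|\le3\delta,\qquad\Big|\Big(\sum_{t<N}\|\Delta q_t\|^2\Big)^{1/2}-\rho\Big|\le3\delta.\tag{5}$$

**Step 3. Extragradient follows the proximal sequence.** The optimality condition of the projection gives $u_{t+1}=J_{\eta_t}(u_t+b_t)$, where
$$b_t=\eta_t\big(G(u_{t+1})-G(v_t)\big)-\eta_t\xi_t.$$
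Let $\theta=\eta L\bar G+2\sigma$, which tends to $0$. By (4), $\mathbb E\|u_{t+1}-v_t\|^2\le\eta^2\theta^2$. The variables $\eta_t,v_t,q_{t+1}$ are determined before $\xi_t$ is drawn, so $\mathbb E[\eta_t\langle\xi_t,v_t-q_{t+1}\rangle]=0$. Therefore
$$\mathbb E\langle b_t,u_{t+1}-q_{t+1}\rangle\le\eta^2\theta(\sqrt8LD+\sigma).$$
Summing Lemma 9 yields
$$\mathbb E\Big[\|u_N-q_N\|^2+\sum_{t<N}\|\Delta u_t-\Delta q_t\|^2\Big]\le\|u_0-z\|^2+2N\eta^2\theta(\sqrt8LD+\sigma)\to0.$$
Also $\big|\sqrt{s_t}-\|\Delta u_t\|\big|\le\sqrt2\|u_{t+1}-v_t\|$, and the squares of the right side have total expectation at most $2N\eta^2\theta^2\to0$. Combining with (5), with probability at least $1-\delta-o(1)$,
$$\|u_N-c\|\le4\delta,\qquad\Big|\Big(\sum_{t<N}s_t\Big)^{1/2}-\rho\Big|\le4\delta.$$

**Step 4. The remaining steps.** Condition on the first $N$ steps. If $\|u_N-c\|\le4\delta$, Lemma 5 bounds the conditional expectation of $\|u_K-c\|^2+\frac14\sum_{N\le t<K}s_t$ by $16\delta^2+o(1)$. This quantity therefore exceeds $\delta$ with conditional probability at most $16\delta+o(1)$.

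Since $\delta$ is arbitrary, $u_K\to c$ and $\sum_{t<K}s_t\to\rho^2$ in probability. Finally, $\log(\eta/\eta_K)=\frac12\sum_t\log(1+\lambda s_t)$, and $\max_ts_t\to0$ by (4). ∎

For bilinear games we need a version with summable errors. Put
$$a_r^m=\eta_0/\eta_r^m\ge1,\qquad\gamma_r=\max_m\|u_r^m-P_mz_{r-1}\|,$$
and define $\varepsilon_r^m$ by
$$\log(a_r^m/a_{r-1}^m)=\tfrac\lambda2d_m(z_{r-1})^2+\varepsilon_r^m.\tag{6}$$

**Lemma 7 (One bilinear round).** *Under Assumption 4,*
$$\|u_r^m-P_mz_{r-1}\|\le d_m(z_{r-1})\exp\big(-\tfrac38\mu^2(\eta_r^m)^2K_r\big),\tag{7}$$
$$0\le\log(a_r^m/a_{r-1}^m)\le\frac4{3\alpha^2},\tag{8}$$
$$|\varepsilon_r^m|\le(1+\alpha^{-2})L^2\big((\eta_{r-1}^m)^2-(\eta_r^m)^2\big)+\tfrac\lambda2\gamma_r^2.\tag{9}$$

*Proof.* The point $Pu$ is constant during the round. The vector $n=u-Pu$ obeys $n_+=n-\eta Bn+\eta^2B^2n$. Let $g=\eta^2\|Bn\|^2$ and $h=\eta^4\|B^2n\|^2$, so that $h\le\eta^2L^2g\le g/4$. Skew-symmetry gives
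$$s=g+h,\qquad\|n\|^2-\|n_+\|^2=g-h,\qquad\|v-Pu\|^2=\|n\|^2+g\le\tfrac54\|n\|^2.$$
Since $g-h\ge\frac34\eta^2\mu^2\|n\|^2$, we get (7). Since $s\le\frac53(g-h)$, the sum of $s$ over the round is at most $\frac53\cdot8D^2$. This gives (8).

For (9), note that $\lambda s\le2\eta^2L^2/\alpha^2$ and $\eta^2-\eta_+^2=\eta^2\lambda s/(1+\lambda s)$. Write
$$\log(1+\lambda s)-\lambda(g-h)=2\lambda h-\big[\lambda s-\log(1+\lambda s)\big].$$
Both terms on the right are nonnegative, and
$$2\lambda h\le2L^2(1+\lambda s)(\eta^2-\eta_+^2),\qquad\lambda s-\log(1+\lambda s)\le\frac{(\lambda s)^2}{1+\lambda s}\le\frac{2L^2}{\alpha^2}(\eta^2-\eta_+^2).$$
Their difference is thus at most $2(1+\alpha^{-2})L^2(\eta^2-\eta_+^2)$ in absolute value. Halve this and sum over the round. The sum of $g-h$ differs from $d_m(z_{r-1})^2$ by at most $\gamma_r^2$. ∎

### B.1 Proof of Theorem 1

(a) We show by induction that $z_r$ and the ratios $\eta_r^m/\eta_0$ converge in probability, the latter to positive constants. Condition on the state at the start of a round. Lemma 6 allows arbitrary convergent initial data, so it also applies to initial data converging in probability. It gives one application of $\mathcal H$.

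(b) By Lemma 5, the sum of $s$ over a round is at most $32D^2$. Hence $(\eta_r^m)^2\ge\eta_0^2e^{-6.4r/\alpha^2}$, and $(\eta_{r-1}^m)^2K_r\to\infty$. We claim that for each worker,
$$u_r^m-c_m(z_{r-1})\to0,\qquad\log(\eta_{r-1}^m/\eta_r^m)-\tfrac\lambda2\rho_m(z_{r-1})^2\to0.\tag{10}$$

If $\eta_r^m\to0$, this follows from Lemma 6, compactness of $\mathcal Z$, and continuity of $c_m$ and $\rho_m$.

Otherwise $\eta_r^m$ has a positive limit, so the values $s$ of this worker are summable. The first step of each round then gives $z_r-\Pi[z_r-\eta_r^mG_m(z_r)]\to0$. Thus every cluster point of $(z_r)$ is a saddle point of $F_m$. By continuity, $c_m(z_r)-z_r\to0$ and $\rho_m(z_r)\to0$. By Lemma 5, $u_r^m-z_{r-1}\to0$. So (10) holds again.

The first assertion follows from (10). If $z_r\to z$, then (10) gives $r^{-1}\log(1/\eta_r^m)\to\frac\lambda2\rho_m(z)^2$. Every worker with a nonmaximal radius therefore has weight tending to zero, which proves the second assertion. ∎

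### B.2 Proof of Theorem 2

Since $\alpha\ge1$, we have $\lambda D^2\le1/5$, $\lambda\rho_*^2\le2/5$, and $\lambda d_m^2\le8/5$ on $\mathcal Z$. For a Chebyshev center $z^*$ and a positive vector $a$ with normalization $w$, define
$$\Phi(z,a)=\frac12\|z-z^*\|^2+\frac12\sum_mw^md_m(z)^2+\frac1\lambda\log\sum_ma^m.$$

**Step 1. An exact Hedge step.** Fix $z\in\mathcal Z$. Write $n_m=z-P_mz$, $d_m=\|n_m\|$ and $\hat a^m=a^me^{\lambda d_m^2/2}$. Let $E$ and $\hat E$ denote averages over $m$ under $w$ and $\hat w$. Put $\bar n=\hat En$ and $\hat z=z-\bar n$. We show that
$$\Phi(\hat z,\hat a)-\Phi(z,a)\le\tfrac12\rho_*^2-\tfrac1{10}E(d-\rho_*)^2.\tag{11}$$

Since $n_m\perp P_mz-P_mz^*$, we have $\langle n_m,z-z^*\rangle\ge d_m^2-\rho_*d_m$. Also $d_m(\hat z)\le\|n_m-\bar n\|$. Therefore
$$\begin{aligned}
\tfrac12\|\hat z-z^*\|^2-\tfrac12\|z-z^*\|^2&\le-\hat Ed^2+\rho_*\hat Ed+\tfrac12\|\bar n\|^2,\\
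\tfrac12\textstyle\sum_m\hat w^md_m(\hat z)^2&\le\tfrac12\hat Ed^2-\tfrac12\|\bar n\|^2,\\
\lambda^{-1}\log Ee^{\lambda d^2/2}&=\tfrac12\hat Ed^2-\lambda^{-1}\mathrm{KL}(\hat w\|w).
\end{aligned}$$
Adding these, the left side of (11) is at most $\rho_*\hat Ed-\lambda^{-1}\mathrm{KL}(\hat w\|w)-\frac12Ed^2$.

Let $Y=\lambda\rho_*(d-\rho_*)$, so that $Y\le\lambda d^2/4<1$. The Gibbs variational inequality and $e^Y\le1+Y+Y^2$ give
$$\hat EY-\mathrm{KL}(\hat w\|w)\le\log Ee^Y\le EY+EY^2.$$
So the left side of (11) is at most
$$\rho_*Ed+\lambda\rho_*^2E(d-\rho_*)^2-\tfrac12Ed^2=\tfrac12\rho_*^2-\big(\tfrac12-\lambda\rho_*^2\big)E(d-\rho_*)^2.$$
This proves (11).

**Step 2. An actual round.** Apply Step 1 at $(z_{r-1},a_{r-1})$, so that $\hat a^m=a_r^me^{-\varepsilon_r^m}$. Let $\bar\varepsilon_r=\sum_mw_r^m|\varepsilon_r^m|$. By (6) and (8), $|\varepsilon_r^m|\le4/3$, and hence $|e^{-\varepsilon_r^m}-1|\le3|\varepsilon_r^m|$. Jensen's inequality and normalization give
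$$\log\frac{\sum_ma_r^m}{\sum_m\hat a^m}\le\bar\varepsilon_r,\qquad\|w_r-\hat w\|_1\le6\bar\varepsilon_r,\qquad\|z_r-\hat z\|\le\gamma_r+6\sqrt8D\bar\varepsilon_r.$$
Writing $\Phi_r=\Phi(z_r,a_r)$, we obtain
$$\Phi_r-\Phi_{r-1}\le\frac{\rho_*^2}2-\frac1{10}\sum_mw_{r-1}^m\big(d_m(z_{r-1})-\rho_*\big)^2+C'\Big(D\gamma_r+\frac{\bar\varepsilon_r}\lambda\Big).\tag{12}$$
If $z^*\in\mathcal Z$, all distances involved are $O(D)$ and $C'$ is absolute. For other centers, $C'$ may depend on $\|z^*\|/D$.

**Step 3. The errors are summable, uniformly in $M$.** Take $z^*\in\mathcal Z$. We prove by induction that $\gamma_j\le\sqrt8D(j+1)^{-4}$. Suppose this holds for $1\le j\le r$. Then $\sum_{j\le r}\gamma_j\le D$.

Since every $a_j^m\ge1$, we have $w_j^m\le\eta_0/(M\eta_j^m)$. By (8), $\eta_{j-1}^m\le4\eta_j^m$. Thus
$$\sum_{j\le r}\sum_mw_j^m\big((\eta_{j-1}^m)^2-(\eta_j^m)^2\big)\le\frac{5\eta_0}M\sum_m\sum_{j\le r}(\eta_{j-1}^m-\eta_j^m)\le5\eta_0^2.$$
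Now (9) gives
$$\sum_{j\le r}|\varepsilon_j^m|\le1\ \text{ for each }m,\qquad\sum_{j\le r}\bar\varepsilon_j\le3.\tag{13}$$
Sum (12) and use $\Phi_0\le2D^2+\lambda^{-1}\log M$. For an absolute constant $C_1$, independent of $C_0$,
$$\log\sum_ma_r^m\le\log M+\tfrac12\lambda\rho_*^2r+C_1.\tag{14}$$
Together with (8), this yields $(\eta_{r+1}^m)^2\ge\eta_0^2e^{-\lambda\rho_*^2r}/(16e^{2C_1}M^2)$. For $C_0$ large enough, (1) makes the exponential factor in (7) at most $(r+2)^{-4}$ in round $r+1$. The induction is complete.

**Step 4. The rate.** By (6), (13) and (14),
$$\frac\lambda2\sum_{r<R}d_m(z_r)^2\le\log a_R^m+1\le\log M+\frac\lambda2\rho_*^2R+C_1+1.$$
This is (2).

**Step 5. Convergence along most rounds.** Assume (1) for all $r$, and let $\mathcal Z^*$ be the set of Chebyshev centers. Call a probability vector $w_*$ *optimal* if $\sum_mw_*^md_m(z)^2\ge\rho_*^2$ for all $z$. Such a vector exists by the first-order condition for minimizing $\max_md_m^2$. By (6) and (13),
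$$\log\sum_ma_r^m\ge\sum_mw_*^m\log a_r^m\ge\tfrac12\lambda\rho_*^2r-1.$$
So $\Phi_r-r\rho_*^2/2$ is bounded below. By (12), it converges for every $z^*\in\mathcal Z^*$, and
$$\sum_mw_r^m\big(d_m(z_r)-\rho_*\big)^2\to0.\tag{15}$$
Subtracting the potentials of two centers $z^*,z^{**}$ shows that $\langle z_r,z^*-z^{**}\rangle$ converges. Hence the projection of $z_r$ onto the affine hull of $\mathcal Z^*$ converges to some point $q$.

Let $\nu$ be a weak limit point of the measures $R^{-1}\sum_{r<R}\delta_{z_r}$, and let $\bar z$ be its mean. By (2), for each $m$,
$$\rho_*^2\ge\int d_m^2\,d\nu=d_m(\bar z)^2+\int\operatorname{dist}(z-\bar z,\ker B_m)^2\,d\nu(z).$$
Thus $\bar z\in\mathcal Z^*$. Moreover, if $z$ is in the support of $\nu$, then $z-\bar z\in\ker B_m$ for every $m$ with $d_m(\bar z)=\rho_*$. So $\bar z+t(z-\bar z)\in\mathcal Z^*$ for small $t>0$, and $z$ lies in the affine hull of $\mathcal Z^*$. Since $z$ is also a cluster point of $(z_r)$, it equals $q$.

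Therefore every limit point $\nu$ equals $\delta_q$. In particular $q\in\mathcal Z^*$, and $z_r\to q$ along a set of rounds of density one.

**Step 6. Convergence of the last iterate.** By Step 5, there is a subsequence along which $z_r\to q$, $z_{r+1}\to q$, and $w_r$ converges to some $w_\infty$. By (15), $w_\infty$ is supported on workers with $d_m(q)=\rho_*$. By (6), $w_{r+1}\to w_\infty$ along the same subsequence.

The averaging step now gives $q=\sum_mw_\infty^mP_mq$. So $q$ minimizes the convex function $\sum_mw_\infty^md_m^2$, with value $\rho_*^2$, and $w_\infty$ is optimal. Define
$$\Psi_r=\frac12\|z_r-q\|^2+\frac1\lambda\mathrm{KL}(w_\infty\|w_r)+\frac12\Big(\sum_mw_r^md_m(z_r)^2-\rho_*^2\Big).$$
Up to a constant, $\Psi_r=\Phi_r-\lambda^{-1}\sum_mw_\infty^m\log a_r^m$, with $z^*=q$. By (6), (12) and optimality of $w_\infty$, the positive increments of $\Psi_r$ are summable. It is bounded below, so it converges. The subsequence shows that its limit is $0$. Its last term tends to $0$ by (15). Hence $z_r\to q$ and $w_r\to w_\infty$. ∎

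### B.3 Proof of Theorem 3

By (7) and (8),
$$\gamma_r\le\sqrt8D\exp\big(-\tfrac38\mu^2\eta_0^2Ke^{4r/\alpha^2}\big).$$
So $\sum_r\gamma_r$ is finite, and by (9) so is $\sum_r\max_m|\varepsilon_r^m|$. Both sums can be made arbitrarily small by taking $\eta_0$ small and then $K$ large. Write $\bar p(w)=\sum_mw^mp_m$. For $r\ge1$ we have $\|z_r-\bar p(w_r)\|\le\gamma_r$.

(a) For a positive probability vector $w$, set
$$f^m=\tfrac12\|p_m-\bar p(w)\|^2,\qquad V(w)=\langle f,w\rangle,\qquad\hat w^m\propto w^me^{\lambda f^m}.$$
Let $z^*$ be the Chebyshev center. Then $V(w)\le\rho_*^2/2$. Also $z^*=\bar p(w_*)$ for some $w_*$ supported on points at distance $\rho_*$ from $z^*$. Put
$$I=\lambda\langle f,\hat w-w\rangle=\mathrm{KL}(\hat w\|w)+\mathrm{KL}(w\|\hat w).$$
Pinsker's inequality gives $\|\bar p(\hat w)-\bar p(w)\|^2\le\rho_*^2\|\hat w-w\|_1^2\le\rho_*^2I$. Hence
$$V(\hat w)-V(w)=\frac I\lambda-\frac12\|\bar p(\hat w)-\bar p(w)\|^2\ge\beta I,\qquad\beta=\frac1\lambda-\frac{\rho_*^2}2>0.$$
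Since $\langle f,w_*\rangle=\frac12\rho_*^2+\frac12\|\bar p(w)-z^*\|^2$, we also have
$$\mathrm{KL}(w_*\|\hat w)-\mathrm{KL}(w_*\|w)=\mathrm{KL}(w\|\hat w)+\lambda V(w)-\lambda\langle f,w_*\rangle\le I-\tfrac\lambda2\|\bar p(w)-z^*\|^2.$$
The function $\mathrm{KL}(w_*\|w)-V(w)/\beta$ is bounded below, and it decreases by at least $\frac\lambda2\|\bar p(w)-z^*\|^2$ under $w\mapsto\hat w$.

The actual update of $w_r$ differs from this map by summable errors in the logarithms of the weights. These change the function by summable amounts. Therefore $\sum_r\|\bar p(w_r)-z^*\|^2<\infty$, and $z_r\to z^*$.

(b) Let $\mathcal X=\mathcal Y=[-D,D]$. Give $\lfloor M/2\rfloor+1$ workers the game $(x-\rho)y$, and give the others $(x+\rho)y$.

Take $K$ so large that the bound on $\gamma_r$ above is at most $\rho/2$. By induction $\|z_r\|\le3\rho/2$, and every local point has norm at most $\rho+\sqrt{5/4}\cdot\frac52\rho<D$. So no projection is active.

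Let $\ell_r$ be the logarithm of the ratio of the total weights of the two groups. Then $\ell_0\in(0,\log3]$, and $\ell_1=\ell_0$ by symmetry. For $r\ge1$, the first coordinate of $z_r$ is within $\gamma_r$ of $\rho\tanh(\ell_r/2)$. By (6),
$$\ell_{r+1}=-k(\ell_r)+\delta_r,\qquad k(\ell)=2\lambda\rho^2\tanh(\ell/2)-\ell,$$
where $\sup_r|\delta_r|$ can be made arbitrarily small.

The function $k$ is odd and strictly concave on $[0,\infty)$. It satisfies $k'(0)=\lambda\rho^2-1>1$ and $k(\log3)=\lambda\rho^2-\log3>0$. Let $\bar\ell>\log3$ be its positive zero. On $[0,\bar\ell]$ we have $k(\ell)\le\bar\ell-\ell$, and $k(0)=0$, so the maximum of $k$ there is less than $\bar\ell$.

Choose $b_2<\bar\ell$ larger than both this maximum and $\ell_0$. Then choose $0<b_1<\min\{\ell_0,k(b_2)\}$ with $k(b_1)>b_1$. By concavity, $k$ maps $[b_1,b_2]$ into a compact subset of $(b_1,b_2)$. For small errors, it follows that $(-1)^{r-1}\ell_r\in[b_1,b_2]$ for all $r\ge1$. The first coordinate of $z_r$ thus eventually alternates in sign and stays bounded away from zero. ∎

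### B.4 Proof of Theorem 4

In a local step, let $n=u-p_m$ and $\theta=\eta\mu_m\le1/2$. Both $v$ and $u_+$ lie on the segment from $u$ to $p_m$, so no projection is active. We have $n_+=(1-\theta+\theta^2)n$ and $s=\theta^2(1+\theta^2)\|n\|^2$. It follows that
$$\frac1{\eta_+}-\frac1\eta=\frac{\lambda\mu_m}4\,\chi\,\big(\|n\|^2-\|n_+\|^2\big),\qquad\chi=\frac{4(1+\theta^2)}{(1+\sqrt{1+\lambda s})(1-\theta)(2-\theta+\theta^2)}.$$
The factor $\chi$ lies between two positive constants and equals $1+O(\eta)$.

Summing over a round shows that $\Delta_r^m=1/\eta_r^m-1/\eta_{r-1}^m$ is bounded. Hence $1/\eta_r^m=O(r)$, and
$$\|u_r^m-p_m\|\le\sqrt8D\exp(-\mu_m\eta_r^mK_r/2)\to0.$$
Consequently
$$\Delta_r^m=\tfrac14\lambda\mu_m\|z_{r-1}-p_m\|^2+o(1).\tag{16}$$
Indeed, if $\eta_r^m\to0$, then $\chi\to1$. Otherwise $\Delta_r^m\to0$, and the lower bound on $\chi$ forces $\|z_{r-1}-p_m\|\to0$.

The points $p_m$ are not all equal, so by (16) the sum $W_r=\sum_m1/\eta_r^m$ is of exact order $r$. Let $\bar z_r=\sum_mw_r^mp_m$, so that $z_r-\bar z_r\to0$. With $Q(z)=\sum_m\mu_m\|z-p_m\|^4$ and $h_r=\lambda/(16W_r)$,
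$$\bar z_r=\bar z_{r-1}-\frac1{W_r}\sum_m\Delta_r^m(\bar z_{r-1}-p_m)=\bar z_{r-1}-h_r\big(\nabla Q(\bar z_{r-1})+o(1)\big).$$
The Hessian of $Q$ is at least $4\sum_m\mu_m\|z-p_m\|^2$ times the identity. So $Q$ is strongly convex, and it is smooth on $\mathcal Z$. Its minimizer $z^*$ lies in the convex hull of the $p_m$. For some $c>0$ and all large $r$,
$$\|\bar z_r-z^*\|\le(1-ch_r)\|\bar z_{r-1}-z^*\|+o(h_r).$$
Since $\sum_rh_r=\infty$, we conclude that $z_r\to z^*$. ∎

## Appendix C Helper Lemmas

**Lemma 8 (Limiting orbits, after [16]).** *The limits $c(z)$ and $\rho(z)$ exist and are continuous in $z$, and $c=c(z)$ is a saddle point. There are a cluster point $\zeta$ of $S(t)z$, a set $\mathcal C\subset\mathcal Z$ containing $\zeta$, and a skew-symmetric matrix $B$ with the following properties. The vector $\zeta-c$ lies in the range of $B$ and has norm $\rho(z)$. For all $q\in\mathcal C$ and $\eta>0$,*
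$$S(t)q=c+e^{-tB}(q-c),\qquad J_\eta q=c+(I+\eta B)^{-1}(q-c)\in\mathcal C.$$

*Proof.* Choose times $t_j$ with $S(t_j)z\to\zeta$ and $h_j=t_{j+1}-t_j\to\infty$. Nonexpansiveness gives $S(h_j)\zeta\to\zeta$. Let
$$\mathcal C=\{q\in\mathcal Z:S(h_j)q\to q\}.$$
This set is closed and invariant. It contains $\zeta$ and all saddle points, of which there is at least one.

For $q,q'\in\mathcal C$, the distance $\|S(t)q-S(t)q'\|$ is nonincreasing and tends to its initial value along $h_j$. It is therefore constant. A Euclidean nonexpansive map that preserves the distance between two points is affine on the segment joining them. Hence $\mathcal C$ is convex, and $S(t)$ acts on it by affine isometries.

Extend these isometries to the affine hull of $\mathcal C$, and take a saddle point as origin. They form a continuous semigroup of orthogonal maps, so they equal $e^{-tB}$ for a skew-symmetric $B$. Extend $B$ by zero on the orthogonal complement.

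Let $c$ be the component of $\zeta$ in $\ker B$. It is the limit of the time averages of $S(t)\zeta$, so it lies in $\mathcal C$. It is fixed by the flow and is therefore a saddle point. Also $\zeta-c$ lies in the range of $B$. Since
$$\sup_{t\ge0}\|S(t_j+t)z-S(t)\zeta\|\le\|S(t_j)z-\zeta\|\to0,$$
we get $c(z)=c$ and $\rho(z)=\|\zeta-c\|$. By nonexpansiveness, $c(\cdot)$ is $1$-Lipschitz and $\rho(\cdot)$ is $2$-Lipschitz.

Finally, right derivatives at $t=0$ give $B(q-c)\in Aq$ for every $q\in\mathcal C$. The point
$$q'=c+(I+\eta B)^{-1}(q-c)=\int_0^\infty e^{-t}S(\eta t)q\,dt$$
lies in $\mathcal C$. Thus $q-q'=\eta B(q'-c)\in\eta Aq'$, which means $q'=J_\eta q$. ∎

**Lemma 9 (Firm nonexpansiveness with errors).** *If $u_+=J_\eta(u+b)$ and $q_+=J_\eta q$, then*
$$\|u_+-q_+\|^2+\|(u_+-u)-(q_+-q)\|^2\le\|u-q\|^2+2\langle b,u_+-q_+\rangle.$$

*Proof.* Put $\delta=u-q$ and $\delta_+=u_+-q_+$. Monotonicity gives $\langle\delta-\delta_++b,\delta_+\rangle\ge0$. Now use $2\langle\delta-\delta_+,\delta_+\rangle=\|\delta\|^2-\|\delta_+\|^2-\|\delta-\delta_+\|^2$. ∎
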